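\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$\bigskip}
\newcommand{\ct}[1]{{\small\textsc{#1}}}

\begin{document}
\title{Bootstrap tests of convex hypotheses without Gaussian approximation,
with an application to monotonicity of a hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests that compare the distance from a sample mean to a convex
hypothesis with the same distance in bootstrap samples, generated around the
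projection on the hypothesis. We assume i.i.d.\ sampling and a one-dimensional
third moment condition, which holds for every uniformly bounded class of
functions. There is no condition on dimension, entropy or smoothness. Suppose
that Efron's bootstrap deviations are multiplied by a factor $\kappa$, and that
a suitable term of order $1/n$ is added to the critical value. If
$\kappa>1+\e$, the size at nominal level $\alpha$ is at most $C\alpha^c$, for
all $n$ above a bound that is free of the dimension. If $\kappa<1+\e$, the
worst-case size tends to one at every nominal level. For independent weights
with four moments, the dividing line is that their negative part has
expectation one. For Gaussian weights and bounded classes we give explicit,
though large, constants for which the size is at most $\alpha$ (for
$\alpha<1/(2\e)$ and even $n\ge30$), and we bound the power in terms of the
behavior of the statistic at the nearest null point. This yields a test for an
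increasing hazard on $[0,a]$ that holds its level in finite samples, given a
bound on the cumulative hazard at $a$, and adapts to strict monotonicity.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Whether a device wears out is a question about the hazard rate of its life time
distribution. The hazard increases on an interval precisely if the cumulative
hazard is convex there. So it is natural to measure the evidence against aging
by the distance between the empirical cumulative hazard and its greatest convex
minorant. The difficulty is to decide when this distance is large, because its
null distribution depends strongly on the unknown hazard.

The early tests, such as that of \ct{Proschan and Pyke (1967)}, took the
exponential distribution as the null hypothesis. \ct{Gijbels and Heckman
(2004)} and \ct{Durot (2008)} tested monotonicity itself, but still obtained
critical values from the exponential distribution. \ct{Hall and Van Keilegom
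(2005)} proposed to resample from a monotone estimate instead.
\ct{Groeneboom and Jongbloed (2011a,b)} did this with a smoothed isotonic
projection and an integral statistic. They showed that this statistic is of
order $n^{-1/2}$ for a constant hazard and of order $n^{-2/3}$ for a smooth
hazard with positive derivative. Their bootstrap theory covers the second case,
and rests on a central limit theorem that is particular to it. This raises a
question. Can resampling around a projection be justified by convexity alone,
without finding out what the limit distribution is, or whether there is one?

The question is not confined to hazards. The usual bootstrap is inconsistent at
the boundary of a convex hypothesis (\ct{D\"umbgen, 1993}; \ct{Andrews, 2000};
\ct{Fang and Santos, 2019}), and \ct{Drton and Williams (2011)} found bootstrap
likelihood ratio tests of convex cones to be anti-conservative. Remedies include
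moment selection (\ct{Andrews and Soares, 2010}; \ct{Chernozhukov, Chetverikov
and Kato, 2019}), numerical differentiation (\ct{Hong and Li, 2018}) and
shrinkage of the projection. The last of these, due to \ct{Fang and Seo (2021)},
is closest to our procedure. All of them need a Gaussian approximation of the
whole vector or process, together with a tuning parameter. The conditional
chi-square tests of \ct{Al Mohamad et al.\ (2020)} and \ct{Cox and Shi (2023)}
need no tuning, but their exact validity concerns Gaussian data and polyhedra.
\ct{Koning and Bekker (2020)} use symmetry of the errors, which gives exactness
when all inequalities are binding. Finally, there are dimension-free resampling
bounds, based on symmetrization and concentration (\ct{Bartlett, Bousquet and
Mendelson, 2005}; \ct{Fromont, 2007}; \ct{Arlot, Blanchard and Roquain, 2010}).
These are bounds for suprema of empirical processes rather than calibrations for
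a composite hypothesis. Applied directly to our problem, they give critical
values of order at least $n^{-1/2}$.

In this paper we answer the question for i.i.d.\ data under a one-dimensional
moment condition. We know of no earlier result that justifies a bootstrap
around the projection for all convex hypotheses and all bounded classes of
functions, Donsker or not. The answer depends on the total \emph{negative} mass
$\nu$ of the bootstrap weights, and not on their variance. If $\nu>1$, any
prescribed size can be guaranteed by using a small enough nominal level and a
correction of order $1/n$, neither depending on the hypothesis or the dimension.
If $\nu<1$, this is impossible. For Efron's bootstrap with deviations multiplied
by $\kappa\ge1$ one has $\nu=(\kappa-1)/\e$, so the threshold is $\kappa=1+\e$.

The reason is that a bootstrap sample splits the data. The observations with
positive weight select a supporting hyperplane of the statistic. The others are
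independent of that choice, so that only a one-dimensional sum remains to be
controlled. Using the observations that a bootstrap sample leaves out for
validation goes back to \ct{Efron (1983)}. Choosing a direction on one part of
the data and testing on the other is due to \ct{Cox (1975)}; see \ct{Kim and
Ramdas (2024)} for its dimension-free properties, and \ct{Meinshausen, Meier and
B\"uhlmann (2009)} for combining many splits. We use these ideas in the proofs.
The test itself uses the statistic of the full sample.

Section \ref{sec:setting} describes the procedure and states the results on its
size, including the application to hazards. Section \ref{sec:power} deals with
the power. The proofs are in the appendix.

\section{Setting and testing procedure}
\label{sec:setting}
Let $V$ be a real vector space and $\cF$ a countable family of affine functions
on $V$, containing the zero function. Define
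\begin{equation}
\label{eq:T}
T(y)=\sup_{f\in\cF}f(y),\qquad y\in V,
\end{equation}
and assume that $T$ is finite. We observe i.i.d.\ elements $Y_1,\dots,Y_n$ of
$V$ with mean $\theta$, in the sense that $Ef(Y_1)=f(\theta)$ for all $f\in\cF$.
We wish to test the convex hypothesis $T(\theta)=0$, using $T_n=T(\bar Y)$, where
$\bar Y$ is the sample mean. With $\sigma_f^2={\rm var}\,f(Y_1)$, our only
condition is that, for some $M,b\ge0$,
\begin{equation}
\label{eq:moment}
E|f(Y_1)-f(\theta)|^3\le\sigma_f^2\,(M\sigma_f+b)<\infty,\qquad f\in\cF.
\end{equation}
It holds with $M=0$ if each $f(Y_1)$ takes its values in an interval of length
$b$. It holds with $b=0$ if the standardized third moments are bounded.

The distance to a closed convex set in a separable normed space has the form
(\ref{eq:T}), by the Hahn--Banach theorem. If $Y_i$ is the point mass at an
observation $X_i$, then $\bar Y$ is the empirical measure, and we are testing an
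arbitrary countable family of moment inequalities. One example is stochastic
ordering in $\R^d$, based on pairs of observations and indicators of upper sets.
The upper sets need not form a Donsker class when $d\ge2$ (\ct{Dudley, 1999},
Chapter 12), and the bootstrap central limit theorem then fails (\ct{Gin\'e and
Zinn, 1990}). But (\ref{eq:moment}) holds with $M=0$ and $b=2$.

For the hazard problem, let $V$ consist of the c\`adl\`ag functions on $[0,a]$
and let $\cC y$ be the greatest convex minorant of $y$. For a fixed probability
measure $\mu$ on $[0,a]$ and $1\le q\le\infty$, put
\begin{equation}
\label{eq:gcm}
T(y)=\|y-\cC y\|_{L_q(\mu)}.
\end{equation}
It is shown in the appendix that this also has the form (\ref{eq:T}).

The bootstrap deviation is
\begin{equation}
\label{eq:D}
D^*=\frac1n\sum_{i=1}^n(w_i-1)(Y_i-\bar Y),
\end{equation}
with weights $w_i$ independent of the data. We consider two types, and attach a
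number $\nu$ to each. Write $x_-=\max(-x,0)$.
\begin{enumerate}
\item[(a)] \emph{Independent weights.} The $w_i$ are i.i.d., with mean one and
finite fourth moment, and $\nu=E(w_1)_-$.
\item[(b)] \emph{Efron's weights with factor $\kappa>0$.} Here
$w_i=1+\kappa(N_i-1)$, where $N_i$ is the number of times that $i$ occurs in $n$
draws with replacement. So $D^*$ is $\kappa$ times the ordinary bootstrap
deviation of the mean. We put $\nu=\max(\kappa-1,0)/\e$.
\end{enumerate}
Let $P^*$ denote probability over the weights, given the data. Let $\hat\theta$
be a projection of $\bar Y$ on the hypothesis. For a constant $\ell\ge0$, we
reject at nominal level $\alpha$ if $\hat p_n<\alpha$, where
\begin{equation}
\label{eq:phat}
\hat p_n=P^*\bigl\{T(\hat\theta+D^*)\ge T_n-\eps_n\bigr\},\qquad \eps_n=\ell b/n .
\end{equation}
There is also a version that needs no projection:
\begin{equation}
\label{eq:p}
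p_n=P^*\bigl\{T(\bar Y+D^*)\ge 2T_n-\eps_n\bigr\}.
\end{equation}

\begin{lemma}
\label{lem:proj}
Suppose that $T$ is the distance to a convex set in some norm and $\hat\theta$
is a nearest point to $\bar Y$, or that $T$ is given by (\ref{eq:gcm}) and
$\hat\theta=\cC\bar Y$. Then $T(\bar Y+y)\le T(\hat\theta+y)+T_n$ for all $y$,
and hence $\hat p_n\ge p_n$.
\end{lemma}

So upper bounds for the size of the test based on $p_n$ also hold for
$\hat p_n$, and lower bounds go in the other direction. The next two theorems
form our main result.

\begin{theorem}
\label{th:main}
Let the weights be of type (a) or (b), with $\nu>1$. There are constants
$C,c>0$, depending only on the law of $w_1$ or on $\kappa$, with the following
property. For each $\alpha\in(0,1)$ there is a number $N$, depending only on
$\alpha$ and on that law or $\kappa$, such that
\begin{equation}
\label{eq:main}
P(p_n<\alpha)\le C\alpha^c
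\end{equation}
whenever $T(\theta)=0$, condition (\ref{eq:moment}) holds, $\ell\ge N$ and
$n\ge N(1+M^2)$. Moreover, there are absolute constants $\kappa_0,\alpha_0>0$
such that, for Efron's weights with $\kappa\ge\kappa_0$ and for
$\alpha\le\alpha_0$, the right-hand side can be replaced by $\alpha$.
\end{theorem}

\begin{theorem}
\label{th:converse}
Let the weights be of type (a) or (b), with $\nu<1$. Let $\alpha\in(0,1)$ and
$\ell=o(n)$. For each $n$ there are a finite-dimensional normed space, a closed
convex cone with unique nearest points, and a distribution with mean in the
cone, satisfying (\ref{eq:moment}) with $M=0$ and $b=1$, such that
$P(\hat p_n<\alpha)\to1$.
\end{theorem}

\begin{remark}
{\rm
The threshold is $\kappa=1+\e\approx3.72$ for Efron's weights. It is $\kappa=3$
for the weights $1\pm\kappa$ with equal probabilities, and $\kappa\approx3.62$
for $N(1,\kappa^2)$ weights. These three schemes have the same limit when a
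bootstrap central limit theorem holds, so the criterion cannot be read off from
a Gaussian approximation. The case $\nu=1$ is not settled here.

In the example for Theorem \ref{th:converse}, the dimension grows exponentially
with $n$. With probability tending to one, \emph{every} reweighting of the sample
by nonnegative weights then gives the bootstrap statistic the value zero, while
$T_n$ stays away from zero. So no multiple of the critical value from the
ordinary bootstrap, the $m$ out of $n$ bootstrap or subsampling is valid in this
generality.

The correction $\eps_n$ cannot be omitted under boundedness alone. Take
$T(y)=\max(y,0)$ and centered Bernoulli variables with success probability
$1-1/n$. For $n\ge2$ all trials are successes with probability at least $1/4$,
and then $p_n=0$ if $b=1$ and $\ell<1$.
}
\end{remark}

For Gaussian weights the constants can be made explicit. Let $\bar\Phi$ be the
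standard normal tail function and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

\begin{theorem}
\label{th:explicit}
Let $w_i=1+\kappa g_i$, with independent standard normal $g_i$. Suppose that
$T(\theta)=0$ and that each $f(Y_1)$ takes its values in an interval of length
$b$. Let $n\ge30$ be even, $0<\alpha<1/(2\e)$ and $L>0$. If
$\kappa\ge3\sqrt\pi+3\sqrt L/z_\alpha$ and $\ell\ge5L$, then
$$
P(p_n<\alpha)\le\frac{4\e^{-L}}{1-2\e\alpha}.
$$
In particular the size is at most $\alpha$ if $\ell\ge5L_\alpha$ and
$\kappa\ge\kappa_\alpha$, where
\begin{equation}
\label{eq:kappa}
L_\alpha=\log\frac4{\alpha(1-2\e\alpha)},\qquad
\kappa_\alpha=3\sqrt\pi+\frac{3\sqrt{L_\alpha}}{z_\alpha}.
\end{equation}
\end{theorem}

For $\alpha=0.05$ one can take $\kappa=9.3$ and $\ell=24$. If $n$ is odd, one
observation can be set aside.

\begin{remark}
{\rm
These theorems give lower confidence bounds for any finite supremum $\varphi$
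of countably many affine functions that satisfy the same conditions. An example
is the Wasserstein distance $W_1$ to a given distribution on a bounded subset of
$\R^d$, for any $d$. Let $r\ge0$ be such that
$P^*\{\varphi(\bar Y+D^*)-\varphi(\bar Y)>r\}<\alpha$. If
$\varphi(\theta)<\varphi(\bar Y)-r-\eps_n$, then $p_n<\alpha$ for
$T=\max\{\varphi-\varphi(\theta),0\}$. So the probability that
$\varphi(\bar Y)-r-\eps_n$ exceeds $\varphi(\theta)$ obeys the same bounds as the
size.
}
\end{remark}

We now return to hazards. Let $X_1,\dots,X_n$ be a sample from a distribution
function $F$ on $[0,\infty)$ with a density, and let $H=-\log(1-F)$. Let $\F_n$
be the empirical distribution function, $\HH_n=-\log(1-\F_n)$ and
$\hat H_n=\cC\HH_n$ on $[0,a]$. With $T$ as in (\ref{eq:gcm}) and standard normal
$g_i$, define
\begin{equation}
\label{eq:hazboot}
H_n^*(x)=\hat H_n(x)+\frac\kappa n\sum_{i=1}^n
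g_i\,\frac{1_{\{X_i\le x\}}-\F_n(x)}{1-\F_n(x)},\qquad x\in[0,a].
\end{equation}
We reject monotonicity of the hazard on $[0,a]$ if $\F_n(a)<1$ and
\begin{equation}
\label{eq:haztest}
P^*\bigl\{T(H_n^*)\ge T(\HH_n)-\ell/n\bigr\}<\alpha .
\end{equation}
For $q=\infty$ and uniform $\mu$, $T(\HH_n)$ is the statistic of \ct{Durot
(2008)}. For $q=1$ it is the integral statistic of \ct{Groeneboom and Jongbloed
(2011b)}, with the fixed measure $\mu$ in place of the empirical one.

\begin{theorem}
\label{th:hazard}
Let $0<\alpha<1/(2\e)$, $\kappa>\kappa_\alpha$ and $R>0$. There is a number
$\ell_0$, depending only on $\alpha$, $\kappa$ and $R$, such that for
$\ell\ge\ell_0$ and every even $n$, the test (\ref{eq:haztest}) rejects with
probability at most $\alpha$ whenever $H$ is convex on $[0,a]$ and $H(a)\le R$.
\end{theorem}

This covers constant hazards, jumps and stationary points, and sequences of
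hazards that pass from one regime to another. No bandwidth or boundary penalty
is involved. With $\ell=\log n$ the conclusion holds for all large even $n$,
without knowledge of $R$.

\section{A study of the power}
\label{sec:power}
Validity alone could be obtained by calibrating at a least favorable point. The
purpose of resampling around the projection is to adapt to the position of
$\theta$. The next theorem shows that inflation preserves this property, up to
constants.

\begin{theorem}
\label{th:power}
Let $T$, of the form (\ref{eq:T}), be the distance to a convex set in some norm,
and suppose that nearest points exist. Let $T(\theta)>0$, and let $\theta_0$ be a
nearest point to $\theta$. Let $w_i=1+\kappa g_i$ with $\kappa\ge3$, and put
$G_n=n^{-1}\sum_ig_i(Y_i-\theta)$. Then
$$
P(\hat p_n\ge\alpha)\le
\frac{E\,T(\theta_0+5\kappa G_n)+2\eps_n}{\alpha\,T(\theta)} .
$$
\end{theorem}

The expectation is the mean of the statistic at the nearest null point, when the
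noise is symmetrized and multiplied by a constant. It never exceeds
$5\kappa E\|G_n\|$, and it is much smaller if few constraints are nearly binding
at $\theta_0$. For hazards the gain is a power of $n$. From here on $\|\cdot\|_\infty$
is the supremum norm on $[0,a]$.

\begin{theorem}
\label{th:hazpower}
Let $q=1$ and $R\ge1$, and let $H_0$ be a cumulative hazard for which
$x\mapsto H_0(x)-x^2/R$ is convex on $[0,a]$. Suppose that the sample of size $n$
has a cumulative hazard $H^{(n)}$ whose hazard is at most $R$ on $[0,a]$, and
that $\Delta_n=T(H^{(n)})$ satisfies
$$
\|H^{(n)}-H_0\|_\infty\le R\Delta_n,\qquad n^{2/3}\Delta_n\to\infty .
$$
Then, for fixed $\alpha$ and $\kappa$ and for $\ell=O(n^{1/3})$, the test
(\ref{eq:haztest}) rejects with probability tending to one.
\end{theorem}

For an example, let $\mu$ be uniform, let $H_0$ also have a positive Lipschitz
hazard, and take
$$
H^{(n)}(x)=H_0(x)+\delta_n\bigl\{1-\cos\bigl(Kx/\sqrt{\delta_n}\bigr)\bigr\},
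$$
with $\delta_n\to0$ and a large constant $K$. Then $\Delta_n$ is of order
$\delta_n$. If $n^{-2/3}\ll\delta_n\ll n^{-1/2}$, the test is consistent. The
statistic is $O_p(\delta_n)$ here, so a critical value of order $n^{-1/2}$, as
obtained from the exponential distribution, detects nothing.

\begin{remark}
{\rm
The price of the generality is in the constants. The threshold $\nu=1$ is sharp
for the class of all convex hypotheses, and we do not claim that it is sharp for
hazards. The test with the constants (\ref{eq:kappa}) is very conservative. We
have not carried out simulations, and we do not expect it to compete at sample
sizes such as $n=50$. The proof of Theorem \ref{th:explicit} shows that its
rejection forces a split-sample test of a single mean to reject, for a fixed
fraction of the splits. If one does not insist on calibrating $T_n$, those tests
can be used directly. Finally, our results say nothing about the smoothed
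bootstrap of \ct{Groeneboom and Jongbloed (2011a)}.
}
\end{remark}

\section{Appendix}
\label{sec:appendix}
{\bf The statistic (\ref{eq:gcm}).} For $u<x<v$, let $d_{u,v}y(x)$ be $y(x)$
minus the value at $x$ of the chord of $y$ between $u$ and $v$. Put
$d_{u,v}y(x)=0$ for other $x$. By right-continuity, $y-\cC y$ is the supremum of
$0$ and the $d_{u,v}y$, with $u,v$ rational or equal to $a$. By duality, $T(y)$
is then the supremum of the linear maps
$$
y\mapsto\int\psi(x)\,d_{u(x),v(x)}y(x)\,d\mu(x),
$$
where $u(\cdot)$, $v(\cdot)$ and $\psi\ge0$ are simple functions and $\psi$ has
dual norm at most one. We can take $\psi$ rational-valued, and all three
functions measurable for a fixed countable algebra that generates the Borel
sets. This gives (\ref{eq:T}), with linear $f$ satisfying
$|f(y)|\le2\|y\|_\infty$. In particular $T$ is sublinear, and Lipschitz with
constant $2$. We also use the elementary inequality
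$\|\cC y-\cC y'\|_\infty\le\|y-y'\|_\infty$.

\bigskip\noindent
{\bf Proof of Lemma \ref{lem:proj}.} The first case is the triangle inequality.
In the second case, put $r=\bar Y-\cC\bar Y\ge0$. Then $\cC r\ge0$. Also
$\cC r+\cC\bar Y$ is a convex minorant of $\bar Y$, so $\cC r\le0$. Hence
$T(r)=T_n$, and the result follows from sublinearity. \eop

\noindent
{\bf Preliminaries for Theorems \ref{th:main} and \ref{th:explicit}.} We may
assume that $\cF$ is finite. Indeed, let finite families containing $0$ increase
to $\cF$, with corresponding values $p_n^{(k)}$. If
$T(\bar Y+D^*)<2T_n-\eps_n$, the same inequality holds for the $k$th family when
$k$ is large. By Fatou's lemma $\limsup_kp_n^{(k)}\le p_n$, and therefore
$P(p_n<\alpha)\le\liminf_kP(p_n^{(k)}<\alpha)$.

For a nonempty proper subset $A$ of $\{1,\dots,n\}$, let $B$ be its complement,
and let $\bar Y_A$ and $\bar Y_B$ be the means over these sets. Let $f_A$ be the
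first maximizer of $f(\bar Y_A)$ in $\cF$, and put
$$
u_A=f_A(\bar Y_A)=T(\bar Y_A)\ge0,\qquad v_A=f_A(\bar Y_B).
$$
The null hypothesis enters only through the following fact.
\begin{equation}
\label{eq:key}
\text{Given $(Y_i)_{i\in A}$, the $f_A(Y_i)$, $i\in B$, are i.i.d.\ with mean
$f_A(\theta)\le0$.}
\end{equation}
We also need a standard moment bound.

\begin{lemma}
\label{lem:sign}
If $ES=0$ and $ES^4\le K(ES^2)^2<\infty$ with $K\ge1$, then $P(S\ge0)\ge1/(4K)$.
\end{lemma}

\noindent
{\bf Proof.} We may assume $ES^2>0$. H\"older's inequality gives
$(ES^2)^3\le(E|S|)^2ES^4$, so that $(E|S|)^2\ge ES^2/K$. On the other hand,
$(E|S|)^2=4\{E\max(S,0)\}^2\le4ES^2\,P(S>0)$. \eop

If $S$ is a linear combination of independent centered variables, each of which
is zero or has kurtosis at most $K'$, the lemma applies with $K=K'+3$.

\bigskip\noindent
{\bf Proof of Theorem \ref{th:main}.} Steps 1 to 4 treat independent weights,
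and Step 5 reduces Efron's weights to this case.

\medskip\noindent
\emph{Step 1: the split induced by the weights.} Let $\mathcal A=\{i:w_i>0\}$ and
$x_0=P(w_1>0)$. Then $0<x_0<1$, since $Ew_1=1$ and $\nu>0$. Put
$m_+=E(w_1\mid w_1>0)$ and $m_-=E(w_1\mid w_1\le0)$. Given $\mathcal A=A$, the
weights are independent, and the conditional mean of $\bar Y+D^*$ is
\begin{equation}
\label{eq:bary}
s\bar Y_A-(s-1)\bar Y_B,\qquad s=s(|A|/n),\quad s(x)=x+(m_+-m_-)x(1-x).
\end{equation}
Because $x_0m_+=1+\nu$ and $(1-x_0)m_-=-\nu$, we have $s(x_0)=1+\nu>2$. Choose
$0<\eta\le\frac12\min(x_0,1-x_0)$ such that $s>2$ on $[x_0-\eta,x_0+\eta]$. Let
$\lambda>0$ be the minimum of $(s-2)/(s-1)$ on this interval, and $\bar s$ the
maximum of $s$.

By Lemma \ref{lem:sign} there is a $c_0\in(0,1/4]$ such that each of the
following is nonnegative with probability at least $c_0$: any linear combination
of the $w_i-1$; any linear combination of the $1_{\{w_i>0\}}-x_0$; and, given
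$\mathcal A$, any linear combination of the conditionally centered weights. The
constant depends only on the kurtoses of these variables. Assume that
$\alpha\le c_0^2/4$ and $n\ge1/(c_0\eta^2)$.

Fix data for which $p_n<\alpha$. Call a set $A$ \emph{good} if
\begin{enumerate}
\item[(i)] $\bigl||A|/n-x_0\bigr|\le\eta$;
\item[(ii)] $u_A\ge T_n$;
\item[(iii)] $P^*\{T(\bar Y+D^*)\ge2T_n-\eps_n\mid\mathcal A=A\}<c_0$.
\end{enumerate}
By Chebyshev's inequality, (i) fails for $\mathcal A$ with probability at most
$c_0/4$. By Markov's inequality, (iii) fails with probability at most
$\alpha/c_0\le c_0/4$. Let $f_0$ maximize $f(\bar Y)$. The numbers
$f_0(Y_i)-T_n$ add up to zero, so
$$
\sum_{i\in\mathcal A}\{f_0(Y_i)-T_n\}
=\sum_{i=1}^n\bigl(1_{\{w_i>0\}}-x_0\bigr)\{f_0(Y_i)-T_n\}.
$$
This is nonnegative with probability at least $c_0$, and for nonempty
$\mathcal A$ this implies (ii). Hence
\begin{equation}
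\label{eq:good}
P^*(\mathcal A\text{ is good})\ge c_0/2 .
\end{equation}

\noindent
\emph{Step 2: consequences for a good set.} Let $A$ be good. Given
$\mathcal A=A$, the variable $f_A(\bar Y+D^*)$ is at least its conditional mean
with probability at least $c_0$. Since $T\ge f_A$, it follows from
(\ref{eq:bary}), (iii) and (ii) that
$su_A-(s-1)v_A<2T_n-\eps_n\le2u_A-\eps_n$. Therefore
\begin{equation}
\label{eq:v}
v_A>\lambda u_A+\eps_n/\bar s .
\end{equation}
In particular $v_A>0$ and $f_A(\bar Y)\ge0$.

Now keep $A$ fixed, and let the weights have their unconditional distribution.
Write $f_A(\bar Y+D^*)=f_A(\bar Y)+S_A+S_B$, where
$$
S_B=\frac1n\sum_{i\in B}(w_i-1)\{f_A(Y_i)-f_A(\bar Y)\}
$$
and $S_A$ is the same sum over $A$. These sums are independent under $P^*$, and
$P^*(S_A\ge0)\ge c_0$. If $S_A\ge0$ and $S_B\ge2v_A/\lambda$, then
$T(\bar Y+D^*)\ge2u_A\ge2T_n$, by (\ref{eq:v}) and (ii). As $p_n<\alpha$, we
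conclude that the data belong to the event
$$
E_A=\bigl\{v_A>\eps_n/\bar s,\quad P^*(S_B\ge2v_A/\lambda)<\alpha/c_0\bigr\}.
$$
Thus $\frac12c_01_{\{p_n<\alpha\}}\le\sum_AP^*(\mathcal A=A)1_{E_A}$, where the
sum is over the sets satisfying (i). Taking expectations gives
\begin{equation}
\label{eq:fubini}
P(p_n<\alpha)\le\frac2{c_0}\max_{A\text{ satisfying (i)}}P(E_A).
\end{equation}

\noindent
\emph{Step 3: a one-dimensional bound.} Fix $A$ satisfying (i), so that
$m=|B|\ge\eta n$, and condition on $(Y_i)_{i\in A}$. For $i\in B$ let
$U_i=f_A(Y_i)-f_A(\theta)$. Denote the variance of $U_i$ by $\sigma^2$, and the
mean of the $U_i$ by $\bar U$. By (\ref{eq:key}), $v_A\le\bar U$. If $\sigma=0$,
then $E_A$ cannot occur. Let $\sigma>0$, and let $\Lambda$ be a large number.

If $\sigma\sqrt m\le\Lambda b$, Chebyshev's inequality gives
\begin{equation}
\label{eq:case1}
P(E_A)\le\frac{\bar s^2\sigma^2}{m\eps_n^2}
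\le\Bigl(\frac{\bar s\Lambda}{\eta\ell}\Bigr)^2 .
\end{equation}
Otherwise, (\ref{eq:moment}) shows that $\gamma=E|U_i|^3/(\sigma^3\sqrt m)$
satisfies $m^{-1/2}\le\gamma\le Mm^{-1/2}+1/\Lambda$. We claim that, outside an
event of probability at most $68\gamma^2+\gamma^{1/2}$,
\begin{equation}
\label{eq:regular}
\frac1m\sum_{i\in B}(U_i-\bar U)^2\ge\frac{\sigma^2}4,\qquad
\sum_{i\in B}|U_i|^3\le\gamma^{1/2}\sigma^3m^{3/2}.
\end{equation}
The second inequality fails with probability at most $\gamma^{1/2}$, by Markov's
inequality. For the first, put $t=4E|U_i|^3/\sigma^2$. The variables
$U_i^21_{\{|U_i|\le t\}}$ have mean at least $3\sigma^2/4$ and second moment at
most $4\gamma^2m\sigma^4$. So their average is below $\sigma^2/2$ with
probability at most $64\gamma^2$. Moreover,
$P(\bar U^2>\sigma^2/4)\le4/m\le4\gamma^2$. This proves the claim.

The coefficients in $nS_B$ are $c_i=U_i-\bar U+d$, where $d=v_A-f_A(\bar Y)$. We
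have $\sum c_i^2=\sum(U_i-\bar U)^2+md^2$ and
$\sum|c_i|^3\le32\sum|U_i|^3+4m|d|^3$. So, on (\ref{eq:regular}),
$$
\sum c_i^2\ge m\sigma^2/4,\qquad
\sum|c_i|^3\Big/\Bigl(\sum c_i^2\Bigr)^{3/2}\le256\gamma^{1/2}+4\gamma .
$$
Let $\sigma_w^2={\rm var}\,w_1$. If $\gamma$ is small enough, depending only on
$\alpha$ and the law of $w_1$, the Berry--Esseen theorem for the weights gives
$$
P^*(S_B\ge x)\ge\bar\Phi\Bigl(\frac{2nx}{\sigma_w\sigma\sqrt m}\Bigr)
-\frac\alpha{c_0},\qquad x\ge0 .
$$
Take $x=2v_A/\lambda$ and put $z=z_{2\alpha/c_0}>0$. On $E_A$ and
(\ref{eq:regular}) we obtain
$\sqrt m\,\bar U/\sigma\ge\sqrt m\,v_A/\sigma>\eta\lambda\sigma_wz/4$. The
Berry--Esseen theorem for the $U_i$ now yields
\begin{equation}
\label{eq:case2}
P(E_A)\le\bar\Phi(\eta\lambda\sigma_wz/4)+\gamma+68\gamma^2+\gamma^{1/2}.
\end{equation}

\noindent
\emph{Step 4: conclusion for independent weights.} First take $\Lambda$ and
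$n/(1+M^2)$ large, so that $\gamma$ is small, and then take $\ell$ large. By
(\ref{eq:fubini}), (\ref{eq:case1}) and (\ref{eq:case2}), there is an $N$,
depending only on $\alpha$ and the law of $w_1$, such that for $\ell\ge N$ and
$n\ge N(1+M^2)$,
\begin{equation}
\label{eq:final}
P(p_n<\alpha)\le\frac2{c_0}
\Bigl\{\bar\Phi\bigl(\eta\lambda\sigma_wz_{2\alpha/c_0}/4\bigr)+\alpha^2\Bigr\}.
\end{equation}
For $u$ below an absolute constant we have $z_u^2\ge\log(1/u)$, and hence
$\bar\Phi(tz_u)\le u^{t^2/2}$ for all $t>0$. This gives (\ref{eq:main}) for small
$\alpha$, and for all $\alpha$ after enlarging $C$.

\medskip\noindent
\emph{Step 5: Efron's weights.} Let $I_1,I_2,\dots$ be independent and uniform on
$\{1,\dots,n\}$, and put $D_k=\kappa n^{-1}\sum_{j\le k}(Y_{I_j}-\bar Y)$. Then
$D^*=D_n$. Let $0<\rho<1$, and let $J$ be an independent Poisson variable with
mean $\rho n$. Then $D_J$ has the form (\ref{eq:D}) with independent weights
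$1+\kappa(N_i'-\rho)$, where the $N_i'$ are Poisson with mean $\rho$. Let $p_n'$
be the value of (\ref{eq:p}) for these weights. Their negative part has mean at
least $(\kappa\rho-1)\e^{-\rho}$. Since $\kappa>1+\e$, we can choose $\rho$ so
that this exceeds one.

Condition on the data, on $J\le(1+\rho)n/2$ and on $I_1,\dots,I_J$. Let $f$
maximize $f(\bar Y+D_J)$. The difference $S=f(\bar Y+D_n)-f(\bar Y+D_J)$ is a sum
of $n-J$ i.i.d.\ centered variables. Each is uniform on a list of $n$ numbers, so
it is zero or has kurtosis at most $n$. Hence
$ES^4\le\{3+2/(1-\rho)\}(ES^2)^2$. By Lemma \ref{lem:sign}, $S\ge0$ with
probability at least some $c_1\in(0,1)$ that depends only on $\rho$. It follows
that
$$
p_n\ge c_1\bigl[p_n'-P\{J>(1+\rho)n/2\}\bigr].
$$
The last probability is at most $\alpha$ for large $n$. Then $p_n<\alpha$ implies
$p_n'<2\alpha/c_1$, and (\ref{eq:main}) follows from Step 4.

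For the last assertion take $\rho=1/2$ and $\kappa>2$. Then
$\mathcal A=\{i:N_i'\ge1\}$, so $x_0$, $c_0$ and $c_1$ do not depend on $\kappa$.
We have $m_+-m_-\ge\kappa$ and $\sigma_w=\kappa/\sqrt2$. For large $\kappa$ we
can therefore take $\eta=x_0/2$, with $\lambda\ge1/2$, and then
$\eta\lambda\sigma_w/4\ge2$. Apply (\ref{eq:final}) at level $2\alpha/c_1$. For
small $\alpha$ the bound is an absolute constant times $\alpha^2$, which is at
most $\alpha$ for $\alpha\le\alpha_0$. \eop

\noindent
{\bf Proof of Theorem \ref{th:converse}.} Let $V=\R\times\R^d$, with norm
$|t|+2\max_j|y_j|$, and consider the cone $\{(t,y):t+\max_jy_j\le0\}$. The
distance to this cone is $T(t,y)=\max(t+\max_jy_j,0)$, and the unique nearest
point is obtained by lowering $t$ only. Fix $0<\tau<1-\nu$. Let $Y_i$ have first
coordinate $0$ and further coordinates $B_{ij}-\tau$, where the $B_{ij}$ are
independent Bernoulli variables with mean $\tau$. Then $\theta=0$, and
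(\ref{eq:moment}) holds with $M=0$ and $b=1$.

With $d$ of the order of $n\{\tau(1-\tau)\}^{-n}$, each vector in $\{0,1\}^n$
occurs as a column of $(B_{ij})$, with probability tending to one. On this event
$T_n=1-\tau$. Write $\bar Y+D^*=n^{-1}\sum_iW_iY_i$, where $W_i=1+w_i-\bar w$ and
$\bar w$ is the mean of the weights. Then $\sum_iW_i=n$. The largest of the last
$d$ coordinates of $\bar Y+D^*$ belongs to the column with $B_{ij}=1_{\{W_i>0\}}$,
and equals $1+n^{-1}\sum_i(W_i)_--\tau$. Since $\hat\theta$ is $\bar Y$ with its
first coordinate lowered by $1-\tau$, we get
$$
T(\hat\theta+D^*)=\frac1n\sum_{i=1}^n(W_i)_- .
$$
This does not depend on the data, and it vanishes if all $W_i\ge0$. It tends to
$\nu$ in probability: for type (a) by the law of large numbers, and for type (b)
because the fraction of indices with $N_i=0$ tends to $1/\e$. As $\nu<1-\tau$ and
$\eps_n\to0$, it follows that $\hat p_n\to0$ in probability. \eop

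\noindent
{\bf Proof of Theorem \ref{th:explicit}.} We use two published inequalities.
First, a real random variable with a log-concave density is at least its mean
with probability at least $1/\e$ (Gr\"unbaum's inequality; see \ct{Lov\'asz and
Vempala, 2007}, Lemma 5.4). Second, let $U_1,\dots,U_m$ be i.i.d., with values in
an interval of length $b$, and let $Q=\sum_i(U_i-\bar U)^2$. Theorem 4 of
\ct{Maurer and Pontil (2009)} states that
\begin{equation}
\label{eq:MP}
P\Bigl\{\bar U-EU_1>\sqrt{\frac{2LQ}{m(m-1)}}+\frac{7Lb}{3(m-1)}\Bigr\}
\le2\e^{-L}.
\end{equation}

Let $n=2m$. Let $\mathcal A$ contain, from each pair $\{2j-1,2j\}$, the index
with the larger value of $g_i$. Given $\mathcal A=A$, the vector $(g_i)$ is
Gaussian, restricted to a convex cone. So its linear functions are constant or
have log-concave densities. Its conditional mean is $\pi^{-1/2}$ on $A$ and
$-\pi^{-1/2}$ on $B$. Hence the conditional mean of $D^*$ is
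$r(\bar Y_A-\bar Y_B)$, where $r=\kappa/(2\sqrt\pi)>3/2$.

Fix data for which $p_n<\alpha$. Call $A$ good if $u_A\ge T_n$ and
$$
P^*\{T(\bar Y+D^*)\ge2T_n-\eps_n\mid\mathcal A=A\}<1/\e .
$$
By convexity, $T_n\le\max\{T(\bar Y_A),T(\bar Y_B)\}$. Moreover, $\mathcal A$ has
the same distribution as its complement. Together with Markov's inequality this
shows that $\mathcal A$ is good with probability at least $1/2-\e\alpha$.

Let $A$ be good, and write $u=u_A$, $v=v_A$ and
$Q=\sum_{i\in B}\{f_A(Y_i)-v\}^2$. Gr\"unbaum's inequality, applied to
$f_A(\bar Y+D^*)$ given $\mathcal A=A$, yields
\begin{equation}
\label{eq:first}
\tfrac12(u+v)+r(u-v)<2u-\eps_n .
\end{equation}
With $A$ fixed and the weights unconditioned, $f_A(\bar Y+D^*)$ is normal, with
mean $(u+v)/2$ and standard deviation at least $\kappa\sqrt Q/n$. It is at least
$2u-\eps_n$ with probability at most $p_n<\alpha$. So
\begin{equation}
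\label{eq:second}
\tfrac12(u+v)+\kappa z_\alpha\sqrt Q/n<2u-\eps_n .
\end{equation}
Inequality (\ref{eq:first}) says that $(r-\frac12)v>(r-\frac32)u+\eps_n$, and
(\ref{eq:second}) says that
$u>\frac13v+\frac23(\kappa z_\alpha\sqrt Q/n+\eps_n)$. Eliminating $u$ gives
$$
v>\Bigl(1-\frac3{2r}\Bigr)\frac{\kappa z_\alpha\sqrt Q}n+\eps_n
=(\kappa-3\sqrt\pi)\frac{z_\alpha\sqrt Q}{2m}+\eps_n
\ge\frac{3\sqrt{LQ}+5Lb}{2m}.
$$
For $m\ge15$ the last expression is at least the threshold in (\ref{eq:MP}). By
(\ref{eq:key}), for each fixed $A$ this inequality for $v$ has probability at
most $2\e^{-L}$. As in (\ref{eq:fubini}) we conclude that
$(1/2-\e\alpha)P(p_n<\alpha)\le2\e^{-L}$. \eop

\noindent
{\bf Proof of Theorem \ref{th:hazard}.} Define, on $[0,a]$,
$$
\xi_i=\frac{1_{\{X_i\le\,\cdot\,\}}-F}{1-F},\qquad Y_i=H+\xi_i,\qquad
Z=\frac1n\sum_{i=1}^n\xi_i .
$$
The $Y_i$ are i.i.d.\ with mean $H$, and $T(H)=0$. Each $f(Y_1)$ takes its values
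in an interval of length $b=2\e^R$. Since $\kappa>\kappa_\alpha$, we can choose
$\alpha'\in(\alpha,1/(2\e))$, $L>L_\alpha$ and $K>0$, depending only on $\alpha$
and $\kappa$, such that
$$
\kappa\ge3\sqrt\pi+\frac{3\sqrt L}{z_{\alpha'}},\qquad
\alpha+2\e^{-2K^2}\le\alpha',\qquad
\frac{4\e^{-L}}{1-2\e\alpha'}+2\e^{-2K^2}\le\alpha .
$$
Let $p_n$ be given by (\ref{eq:p}) for the $Y_i$, with $\eps_n=5Lb/n$.

We have $\HH_n=H-\log(1-Z)$ and $H_n^*=\hat H_n+\tilde D$, where
$\tilde D=D^*/(1-Z)$. By the Dvoretzky--Kiefer--Wolfowitz inequality
(\ct{Massart, 1990}), $\|Z\|_\infty\le\e^RK/\sqrt n$ outside an event of
probability $2\e^{-2K^2}$. Given the data, $\sqrt n(1-F)D^*/\kappa$ is distributed
as a Brownian bridge evaluated at $\F_n$. So
$\|D^*\|_\infty\le\kappa\e^RK/\sqrt n$ outside an event of $P^*$-probability
$2\e^{-2K^2}$. Let $n\ge n_0=\max(30,4\e^{2R}K^2)$. When both bounds hold, we have
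$\|Z\|_\infty\le1/2$, and
\begin{equation}
\label{eq:lin}
\|\HH_n-\bar Y\|_\infty\le\|Z\|_\infty^2\le K'/n,\qquad
\|\tilde D-D^*\|_\infty\le2\|Z\|_\infty\|D^*\|_\infty\le K'/n,
\end{equation}
with $K'=(1+2\kappa)\e^{2R}K^2$. By the inequality in Lemma \ref{lem:proj} and
the Lipschitz property of $T$,
$$
T(H_n^*)-T(\HH_n)\ge T(\HH_n+\tilde D)-2T(\HH_n)
\ge T(\bar Y+D^*)-2T(\bar Y)-8K'/n .
$$
Let $\ell\ge5Lb+8K'$. If the bound on $Z$ holds, (\ref{eq:haztest}) therefore
implies $p_n<\alpha+2\e^{-2K^2}\le\alpha'$. Theorem \ref{th:explicit} and the
choice of the constants now bound the rejection probability by $\alpha$.

If $n<n_0$ and $\F_n(a)<1$, then $T(\HH_n)\le\log n$. So the test never rejects
for these $n$, provided that also $\ell\ge n_0\log n_0$. \eop

\noindent
{\bf Proof of Theorem \ref{th:power}.} Put $\Delta=T(\theta)$, $Z=\bar Y-\theta$
and $t(y)=T(\theta_0+y)$. The function $t$ is convex and nonnegative, and
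$t(0)=0$. So $t(cy)\ge c\,t(y)$ for $c\ge1$. By the triangle inequality and
convexity,
$$
\tfrac12\Delta\le T\bigl(\tfrac12(\theta+\theta_0)\bigr)
\le\tfrac12T_n+\tfrac12t(-Z).
$$
Similarly, since $T(\hat\theta)=0$,
$$
T(\hat\theta+D^*)\le\tfrac14T(\hat\theta+4D^*)
\le\tfrac14\{T_n+\Delta+t(Z+4D^*)\}.
$$
Hence the event $T(\hat\theta+D^*)\ge T_n-\eps_n$ implies
\begin{equation}
\label{eq:powerineq}
2\Delta\le3t(-Z)+t(Z+4D^*)+4\eps_n
\le t(-3Z)+\tfrac15t(5Z)+\tfrac45t(5D^*)+4\eps_n .
\end{equation}
For real $c$, symmetrization with an independent copy of the sample gives
$$
Et(cZ)\le Et\Bigl(\frac{2c}n\sum_{i=1}^n{\rm sign}(g_i)(Y_i-\theta)\Bigr)
\le Et\bigl(|c|\sqrt{2\pi}\,G_n\bigr).
$$
The second step is Jensen's inequality, with $E|g_i|=\sqrt{2/\pi}$. Let $\bar g$
be the mean of the $g_i$. Then $D^*$ is the conditional mean of $\kappa G_n$,
given the data and the $g_i-\bar g$, so $Et(5D^*)\le Et(5\kappa G_n)$. Since
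$\kappa\ge\sqrt{2\pi}$, the right-hand side of (\ref{eq:powerineq}) has
expectation at most $2Et(5\kappa G_n)+4\eps_n$. By Markov's inequality,
$E\hat p_n\le\{Et(5\kappa G_n)+2\eps_n\}/\Delta$. A second application of that
inequality completes the proof. \eop

\noindent
{\bf Proof of Theorem \ref{th:hazpower}.} Write $H=H^{(n)}$, define $\xi_i$ and
$Z$ as in the proof of Theorem \ref{th:hazard}, and let
$G=n^{-1}\sum_ig_i\xi_i$. Then $D^*=\kappa(G-\bar gZ)$, and
$\|\bar gZ\|_\infty=O_p(1/n)$. The bounds (\ref{eq:lin}) do not use convexity of
$H$, and $H(a)\le Ra$. So $\F_n(a)<1$ with probability tending to one, and
$$
T(\HH_n)=T(H+Z)+O_p(1/n),\qquad
T(H_n^*)=T\bigl(\cC(H+Z)+\kappa G\bigr)+O_p(1/n).
$$

We first show that, for each fixed real $c$,
\begin{equation}
\label{eq:cube}
ET(\tfrac12H_0+cZ)+ET(\tfrac12H_0+cG)=O(n^{-2/3}).
\end{equation}
The process $1-\xi_i(x)=1_{\{X_i>x\}}/\{1-F(x)\}$ is a martingale. So $Z$ and $G$
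are martingales, both with variance $(\e^{H(x)}-1)/n$ at $x$. Since the hazard is
bounded, Doob's inequality gives
$$
P\Bigl\{\sup_{|u-x|\le r}|Z(u)-Z(x)|>y\Bigr\}\le\frac{Cr}{ny^2}.
$$
Here and below $C$ is a constant that does not depend on $n$, $x$, $r$ or $y$. A
tangent to $H_0/2$ at $x\in(0,a)$, shifted vertically, shows that the distance at
$x$ from $\frac12H_0+cZ$ to its convex minorant is at most
$$
\sup_u\bigl\{cZ(x)-cZ(u)-(u-x)^2/(2R)\bigr\}.
$$
At the endpoints this distance is zero. Split the range of $|u-x|$ at the points
$2^j\sqrt y$, $j\ge0$. The supremum exceeds $y$ with probability at most
$C\sum_j2^j\sqrt y/(n16^jy^2)\le Cy^{-3/2}/n$. So its mean is $O(n^{-2/3})$,
uniformly in $x$. The same argument applies to $G$, and integration with respect
to $\mu$ gives (\ref{eq:cube}). By sublinearity, (\ref{eq:cube}) also holds with
$H_0$ in place of $H_0/2$.

Let $\delta=1/(8R)$, so that $2\delta\|H-H_0\|_\infty\le\Delta_n/4$. Convexity and
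the Lipschitz property give
$$
\tfrac34\Delta_n\le T\bigl((1-\delta)H+\delta H_0\bigr)
\le T(H+Z)+\delta\,T\bigl(H_0-(\delta^{-1}-1)Z\bigr).
$$
Hence $T(\HH_n)\ge\frac34\Delta_n-O_p(n^{-2/3})$. Next, put $y=\kappa G/\delta$.
Since $T$ vanishes at $\cC(H+Z)$,
$$
T\bigl(\cC(H+Z)+\kappa G\bigr)\le\delta\,T\bigl(\cC(H+Z)+y\bigr)
\le\tfrac14\Delta_n+T\bigl(\cC(H_0+Z)+y\bigr).
$$
Because $\cC(\frac12H_0+Z)+\frac12H_0\le\cC(H_0+Z)$, the convex function
$\cC(\frac12H_0+Z)+\cC(\frac12H_0+y)$ lies below $\cC(H_0+Z)+y$. The latter
function lies below $H_0+Z+y$. Therefore
$$
T\bigl(\cC(H_0+Z)+y\bigr)\le T(\tfrac12H_0+Z)+T(\tfrac12H_0+y)=O_p(n^{-2/3}).
$$
So $T(H_n^*)\le\frac14\Delta_n+O_p(n^{-2/3})$. Since $n^{2/3}\Delta_n\to\infty$
and $\ell/n=O(n^{-2/3})$, the left-hand side of (\ref{eq:haztest}) tends to zero
in probability. \eop

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
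\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Al Mohamad, D., van Zwet, E.W., Cator, E.A. and Goeman, J.J. (2020).
Adaptive critical value for constrained likelihood ratio testing.
\emph{Biometrika} 107, 677--688.
\item Andrews, D.W.K. (2000). Inconsistency of the bootstrap when a parameter is
on the boundary of the parameter space. \emph{Econometrica} 68, 399--405.
\item Andrews, D.W.K. and Soares, G. (2010). Inference for parameters defined by
moment inequalities using generalized moment selection. \emph{Econometrica} 78,
119--157.
\item Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results
on resampling in high dimension, I. \emph{Ann. Statist.} 38, 51--82.
\item Bartlett, P.L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher
complexities. \emph{Ann. Statist.} 33, 1497--1537.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2019). Inference on causal
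and structural parameters using many moment inequalities. \emph{Rev. Econ. Stud.}
86, 1867--1900.
\item Cox, D.R. (1975). A note on data-splitting for the evaluation of
significance levels. \emph{Biometrika} 62, 441--444.
\item Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for
full-vector and subvector inference in moment inequality models.
\emph{Rev. Econ. Stud.} 90, 201--228.
\item Drton, M. and Williams, B. (2011). Quantifying the failure of bootstrap
likelihood ratio tests. \emph{Biometrika} 98, 919--934.
\item Dudley, R.M. (1999). \emph{Uniform Central Limit Theorems}. Cambridge
University Press.
\item D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap.
\emph{Probab. Theory Related Fields} 95, 125--140.
\item Durot, C. (2008). Testing convexity or concavity of a cumulated hazard
rate. \emph{IEEE Trans. Reliab.} 57.
\item Efron, B. (1983). Estimating the error rate of a prediction rule:
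improvement on cross-validation. \emph{J. Amer. Statist. Assoc.} 78, 316--331.
\item Fang, Z. and Santos, A. (2019). Inference on directionally differentiable
functions. \emph{Rev. Econ. Stud.} 86, 377--412.
\item Fang, Z. and Seo, J. (2021). A projection framework for testing shape
restrictions that form convex cones. \emph{Econometrica} 89, 2439--2458.
\item Fromont, M. (2007). Model selection by bootstrap penalization for
classification. \emph{Mach. Learn.} 66, 165--207.
\item Gijbels, I. and Heckman, N. (2004). Nonparametric testing for a monotone
hazard function via normalized spacings. \emph{J. Nonparametr. Stat.} 16,
463--477.
\item Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures.
\emph{Ann. Probab.} 18, 851--869.
\item Groeneboom, P. and Jongbloed, G. (2011a). Isotonic $L_2$-projection test
for local monotonicity of a hazard. arXiv:1101.3306.
\item Groeneboom, P. and Jongbloed, G. (2011b). Testing monotonicity of a hazard:
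asymptotic distribution theory. arXiv:1101.3333.
\item Hall, P. and Van Keilegom, I. (2005). Testing for monotone increasing
hazard rate. \emph{Ann. Statist.} 33, 1109--1137.
\item Hong, H. and Li, J. (2018). The numerical delta method.
\emph{J. Econometrics} 206, 379--394.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross
U-statistics. \emph{Bernoulli} 30, 683--711.
\item Koning, N. and Bekker, P. (2020). Exact testing of many moment inequalities
against multiple violations. arXiv:1904.12775.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions
and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\item Massart, P. (1990). The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\item Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample
variance penalization. \emph{Proc. 22nd Conference on Learning Theory}.
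\item Meinshausen, N., Meier, L. and B\"uhlmann, P. (2009). $p$-values for
high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104, 1671--1681.
\item Proschan, F. and Pyke, R. (1967). Tests for monotone failure rate.
\emph{Proc. Fifth Berkeley Symp.} 3, 293--312.
\end{list}
}

\end{document}
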